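# The Price of a Crucial Study

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two causal theories may agree about every small set of variables and disagree about a large one. I ask how to find the cheapest observational study that decides between two given theories, when each variable has a price. The difficulty is governed by the number $h$ of binary orders of magnitude that the prices occupy. For arbitrary theories over $n$ variables, a cheapest study can be found in time $n^{O(h)}$, and under the Exponential Time Hypothesis this exponent is optimal up to a constant factor. With unrestricted prices the problem is NP-complete, even for theories that differ by one arrow. Yet whatever the prices, a study within a factor $1+\varepsilon$ of the cheapest can be found in time $n^{O(\log(1/\varepsilon))}$. With three rival theories, arbitrarily close approximation is NP-hard even when all variables cost the same.

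## 1 Introduction

Mayo-Wilson (2011) showed that some disputes between causal theories can be settled only by measuring every variable at once. He also showed that, of two series of studies, each will settle some dispute that the other cannot, unless the studies of one are contained in those of the other. He concluded that studies must be chosen as inquiry proceeds.

Suppose, then, that inquiry has left two rivals standing. What should be measured next? Call a study *crucial* if the rivals disagree about some conditional independence among its variables. A series of studies distinguishes the rivals just in case one of its members is crucial, so a funding agency needs to pay for only one. But a biopsy costs more than a blood test, and a blood test more than a questionnaire. The agency wants the *cheapest* crucial study.

Several neighboring problems have been solved. One can efficiently find a cheapest set that renders two specified variables independent in a single theory (Acid and de Campos, 1996; Tian, Paz, and Pearl, 1998). One can efficiently check whether a proposed study is crucial, using the equivalence test of Ali, Richardson, and Spirtes (2009). The closest result is due to Kocaoglu (2023), who characterizes when two theories agree on all independencies with at most $k$ conditioning variables. Combined with the algorithms just mentioned, his theorem gives the size of a smallest crucial study in polynomial time. I therefore regard the case of equal prices as known. His construction allows the same conditioning sets for every pair of variables, however, whereas a budget leaves more for conditioning when the pair is cheap.[1]

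This paper treats arbitrary prices. Section 2 reviews how independencies are read from a causal theory. Section 3 gives an example and states three theorems: an algorithm, a matching lower bound, and a proof that the algorithm has no counterpart for three rivals. Full proofs are in the Appendix.

[1] Khanzadeh et al. (2026) seek the cheapest *intervention* on which two given causal models differ. Here nothing is manipulated, and the cost lies in measurement.

## 2 Independence and Separation

A *causal theory* is a directed acyclic graph over a set $V$ of $n$ variables. Like Mayo-Wilson, I assume the Causal Markov and Faithfulness conditions, and I take the outcome of a study to be the conditional independencies that hold among its variables.[2] I write $p\perp q\mid S$ for the statement that $p$ and $q$ are independent given $S$.

For a theory $G$ and a set of variables $L$, let $\mathrm{An}_G(L)$ consist of $L$ and its ancestors. The *moral graph* $M_G(L)$ is the undirected graph on $\mathrm{An}_G(L)$ in which two variables are joined if one is a parent of the other, or if they have a common child in $\mathrm{An}_G(L)$. A set *separates* two vertices outside it if it meets every path between them.

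**Theorem 1 (Lauritzen, Dawid, Larsen, and Leimer)** *A theory $G$ entails $p\perp q\mid S$ if and only if $S$ separates $p$ from $q$ in $M_G(S\cup\{p,q\})$.*

A crucial study must therefore block every path between two variables according to one theory, while sparing some path according to the other. Blocking paths cheaply is the classical minimum cut problem. The difficulty lies in choosing the path to spare.

[2] The numerical distributions of small sets of variables can carry further information; see Budroni, Miklin, and Chaves (2016). My results concern independence evidence only.

## 3 Cheapest Crucial Studies

Consider a fictitious dispute about miners. The first theory is:

$$\text{Wheezing}\longleftarrow\text{Airway Narrowing}\longleftarrow\text{Dust}\longrightarrow\text{Scarring}\longrightarrow\text{Heart Failure}$$

The second adds an arrow from Dust to Heart Failure. The prices are as follows, and a study costs the sum of the prices of its variables.

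| Dust | Scarring | Airway Narrowing | Wheezing | Heart Failure |
|---|---|---|---|---|
| 1000 | 100 | 10 | 1 | 1 |

The direct approach tests whether Dust and Heart Failure are independent given Scarring, and costs 1101. A better approach finds, for each pair of variables, the cheapest set that makes them independent in one theory, and checks whether the other theory dissents. This substitutes Airway Narrowing for Dust, and costs 111.

The cheapest crucial study costs 102. It tests whether Wheezing and Heart Failure are independent given Scarring. The second approach misses it because the cheapest way to make those two variables independent is to condition on Airway Narrowing, and both theories agree that this works. One must buy a dearer separator in order to keep a cheap proxy connected to the disputed arrow.

In a large theory, there may be exponentially many routes from a disagreement to a cheap proxy. Moreover, the rivals may disagree about many arrows, and about the causal order. The next theorem covers all such cases. Say that two prices lie in the same *bracket* if they belong to the same interval $[2^i,2^{i+1})$, where $i$ is an integer, and let $h$ be the number of occupied brackets. I suppress factors polynomial in the length of the input.

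**Theorem 2** *For any two distinguishable theories, any positive prices, and any integer $j\ge1$, one can find in time $n^{O(j)}$ a crucial study that costs at most $1+2^{-j}$ times the minimum. If $j>h$, the study found is a cheapest one.*

So the problem can be solved exactly in polynomial time if there are boundedly many distinct prices, however far apart, or if there are many prices with a bounded ratio. Integer prices of polynomial size give time $n^{O(\log n)}$. For unrestricted prices, each halving of the error multiplies the running time by a fixed polynomial. The theorem also applies when some variables cannot be measured at all: give them a common prohibitive price, which adds one bracket.

Why is the theorem true? The rivals agree about every study cheaper than the optimum, and this constrains them severely. Suppose one has found a path that the optimal study spares, whose endpoints that study separates in the other theory. The endpoints, together with their cheapest separator that spares the path, form a crucial study. Hence the optimal separator is dearer than this minimum cut by at most roughly the price of the endpoints. A separator so nearly minimal leaves few essentially different routes through expensive variables. One can try them all, arrive at endpoints that cost half as much, and repeat.

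Each repetition involves a choice. The next theorem shows that these choices cannot be avoided.

**Theorem 3** *Deciding whether a crucial study fits a given budget is NP-complete, even for theories that differ by a single arrow. Under the Exponential Time Hypothesis, the exponent $O(h)$ cannot be replaced by $o(h)$, even for such theories.*[3]

The argument for Theorem 2 uses the fact that any disagreement settles the dispute. With three theories this fails, since a study may tell two of them apart and leave the third confused with one of those two. Say that a study is *decisive* for three theories if it is crucial for each pair.

**Theorem 4** *There is an $\varepsilon>0$ such that finding a decisive study for three theories within a factor $1+\varepsilon$ of the cheapest is NP-hard. This holds even if all prices are equal and two of the theories each add a single arrow to the third.*

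[3] The hypothesis says that, for some $\delta>0$, satisfiability of 3-CNF formulas in $m$ variables cannot be decided in time $O(2^{\delta m})$.

## 4 Conclusion

Studies cannot in general be ranked before anything is known about the world. Once there are two definite rivals, however, a nearly cheapest way of deciding between them can be found in polynomial time, and the difficulty of finding the very cheapest is fixed by the number of price brackets. The constants in my exponents are large, so the results locate the boundary of tractability without supplying a practical procedure.

I leave two questions open. First, can the running time for accuracy $1+\varepsilon$ be made polynomial in both $n$ and $1/\varepsilon$? Theorem 3 does not exclude this, because its prices are exponentially large. Second, what happens when cost includes sample size? A distant proxy may be cheap to measure but only weakly correlated with the variable for which it stands in.

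## 5 Appendix

Let $G$ and $H$ be directed acyclic graphs on $V$. Let $c$ assign each variable a positive rational price, written in binary, and put $c(U)=\sum_{v\in U}c(v)$. A separating set may contain variables that are not vertices of the graph in question.

If $L\subseteq L'$, then $M_G(L)$ is a subgraph of $M_G(L')$, and the two are equal when $L'\subseteq\mathrm{An}_G(L)$. I use these facts and Theorem 1 without comment. I also use two properties of the statements entailed by any one graph (Pearl, 1988, §3.3):

- **(a)** If $p\perp q\mid S$ and $p\perp q\mid S\cup\{z\}$, then $p\perp z\mid S$ or $q\perp z\mid S$.
- **(b)** If $p\perp q\mid S$ and $p\perp z\mid S$, then $p\perp q\mid S\cup\{z\}$.

The first is weak transitivity. The second follows from composition and weak union.

**Definition 1** *A set $U\subseteq V$ is **crucial** if there are distinct $p,q\in U$ and $S\subseteq U\setminus\{p,q\}$ such that exactly one of $G,H$ entails $p\perp q\mid S$.*

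**Lemma 1** *Let $U$ be an inclusion-minimal crucial set. After exchanging $G$ and $H$ if necessary, $U=\{x,y\}\cup Z$, where $Z\subseteq\mathrm{An}_G(\{x,y\})$, and $Z$ separates $x$ from $y$ in $M_G(\{x,y\})$ but not in $M_H(\{x,y\})$.*

**Proof:** By minimality, a statement on which the graphs differ mentions all of $U$. Say $G$ entails $x\perp y\mid Z$ and $H$ does not.

Call $z\in Z$ *removable* if $G$ entails $x\perp y\mid Z\setminus\{z\}$. If $z$ is removable, then by (a) we may suppose that $G$ also entails $x\perp z\mid Z\setminus\{z\}$. Each of these two statements omits a member of $U$, so $H$ entails both. By (b), $H$ entails $x\perp y\mid Z$, a contradiction. Hence nothing is removable.

If $Z\setminus\mathrm{An}_G(\{x,y\})$ is nonempty, let $z$ be its last member in a topological order of $G$. Then $M_G(U\setminus\{z\})$ is a subgraph of $M_G(U)$ that omits $z$, so $z$ is removable. Therefore $Z\subseteq\mathrm{An}_G(\{x,y\})$. It follows that $Z$ separates $x$ from $y$ in $M_G(\{x,y\})$, and that no proper subset does.

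Suppose $Z$ also separated them in $M_H(\{x,y\})$. Then $H$ would entail $x\perp y\mid Z'$ for $Z'=Z\cap\mathrm{An}_H(\{x,y\})$. So $Z'\ne Z$, and by minimality $G$ would entail that statement too. This contradicts the previous paragraph. □

**Lemma 2** *Let $L$ and $W$ be disjoint, and let $p,q\in L$. If $W$ separates $p$ from $q$ in exactly one of $M_G(L)$ and $M_H(L)$, then $L\cup W$ is crucial.*

**Proof:** Say $W$ separates them in $M_G(L)$, and put $W_0=W\cap\mathrm{An}_G(L)$. Take a path from $p$ to $q$ in $M_H(L)$ that avoids $W$. Among the members of $L$ on this path, two consecutive ones, $p'$ and $q'$, lie in different components of $M_G(L)-W_0$.

Put $S=(L\cup W_0)\setminus\{p',q'\}$. Since $M_G(L\cup W_0)=M_G(L)$, the graph $G$ entails $p'\perp q'\mid S$. The subpath from $p'$ to $q'$ lies in $M_H(L\cup W_0)$ and avoids $S$, so $H$ does not. □

Next I recall some facts about flows. Let $a,b$ be distinct vertices of an undirected graph $\Gamma$ on a subset of $V$, and let $R\subseteq V$ contain both. Write $\kappa_\Gamma(a,b;R)$ for the least cost of a set that avoids $R$ and separates $a$ from $b$. This is infinite exactly when $R$ contains a path from $a$ to $b$.

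A *flow* $\varphi$ for $(a,b,R)$ assigns positive amounts $\varphi(Q)$ to some simple paths $Q$ from $a$ to $b$, subject to
$$\varphi(v):=\sum_{Q\ni v}\varphi(Q)\le c(v)\qquad\text{for all }v\notin R.$$
Its *value* is $|\varphi|=\sum_Q\varphi(Q)$. When $\kappa_\Gamma(a,b;R)$ is finite, it equals the greatest value of a flow (Ford and Fulkerson, 1962). Standard algorithms then find, in polynomial time, a cheapest separator and a maximum flow with $O(n^2)$ paths.

Measuring progress by the gap between a desired cut and a flow is a familiar technique; see Cygan et al. (2013). The next lemma uses that gap to give short descriptions of paths that the cut spares.

**Lemma 3** *Given a flow $\varphi$ for $(a,b,R)$ in $\Gamma$ with $O(n^2)$ paths, one can compute in polynomial time a list of $n^{O(1)}$ supersets of $R$ with the following property. Suppose that $Z\subseteq V\setminus R$, $\theta>0$, and:*

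1. *every path of $\varphi$ meets $Z$, and $|\varphi|\ge c(Z)-16\theta$;*
2. *some path from $p$ to $q$ in $\Gamma$ avoids $Z$, and each of its interior vertices lies in $R$ or has price greater than $\theta$.*

*Then some listed set avoids $Z$ and contains a path of $\Gamma$ from $p$ to $q$.*

**Proof:** We have
$$\sum_{z\in Z}\bigl(c(z)-\varphi(z)\bigr)+\sum_Q\varphi(Q)\bigl(|Q\cap Z|-1\bigr)=c(Z)-|\varphi|\le16\theta,\tag{1}$$
and every term on the left is nonnegative. Call a variable $v\notin R$ with $c(v)>\theta$ *idle* if $\varphi(v)\le c(v)/2$, and *busy* otherwise. Each idle member of $Z$ contributes more than $\theta/2$ to (1), so there are at most 31 of them. Let $R^+$ consist of $R$ and the idle variables outside $Z$.

Deleting $Z$ breaks each flow path $Q$ into *pieces*: a first piece containing $a$, a last piece containing $b$, and at most $|Q\cap Z|-1$ inner pieces. Give each the amount $\varphi(Q)$. By (1), the inner pieces have total amount at most $16\theta$. The pieces through any busy vertex outside $Z$ have total amount greater than $\theta/2$.

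Form an auxiliary graph on $p$, $q$, and the busy vertices outside $Z$. Join two of them if any of the following holds:

- they are connected by a path of $\Gamma$ whose interior lies in $R^+$;
- they lie on a common piece;
- both lie on first pieces, or both lie on last pieces.

By condition 2, the auxiliary graph connects $p$ to $q$. Take a shortest path $p=v_0,\dots,v_m=q$ in it. The $\lfloor m/2\rfloor$ interior vertices of odd index are busy and pairwise nonadjacent. At most one of them lies on a first piece, and at most one on a last piece. The rest lie on pairwise disjoint collections of inner pieces, each of total amount greater than $\theta/2$, so they number at most 31. Thus $m\le67$.

Each auxiliary edge can be realized in $\Gamma$ using its endpoints, $R^+$, and at most two pieces. Each interior $v_i$ lies on a piece. So $R^+\cup\{p,q\}$, together with at most $2\cdot67+66=200$ pieces, contains a path from $p$ to $q$. This union avoids $Z$.

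To specify the union, it suffices to give the set of variables priced above $\theta$ (at most $n+1$ possibilities), at most 31 idle exceptions, the vertices $p,q$, and at most 200 subpaths of flow paths ($O(n^4)$ possibilities each). List all sets so specified. □

Now suppose that a crucial set exists, and let $\mathrm{OPT}$ be the least cost of one. A cheapest crucial set is inclusion-minimal. Fix one, and write it as $\{x,y\}\cup Z$ as in Lemma 1. Put
$$A=\mathrm{An}_G(\{x,y\}),\qquad M=M_G(\{x,y\}),\qquad B=c(Z).$$
Let $X$ and $Y$ be the components of $x$ and $y$ in $M-Z$, and fix a path $P$ from $x$ to $y$ in $M_H(\{x,y\})$ that avoids $Z$. Note that $M_G(L)=M$ whenever $\{x,y\}\subseteq L\subseteq A$.

**Definition 2** *A set $R$ is **safe** if it avoids $Z$ and contains $\{x,y\}\cup(V\setminus A)$.*

*A **position** is a triple $(a,b,R)$ with $R$ safe, $a\in X\cap R$, and $b\in Y\cap R$. Its **gap** is $B-\kappa_M(a,b;R)$.*

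*A **bridge** is a quadruple $(L,p,q,R)$ such that $R$ is safe, $\{x,y,p,q\}\subseteq L\subseteq A\cap R$, the set $Z$ separates $p$ from $q$ in $M$, and $R$ contains a path of $M_H(L)$ from $p$ to $q$. Its **surcharge** is $c(L\setminus\{x,y\})$.*

**Lemma 4** *Let $(L,p,q,R)$ be a bridge with surcharge at most $e$.*

1. *If $W$ is a cheapest set that avoids $R$ and separates $p$ from $q$ in $M$, then $L\cup W$ is crucial and costs at most $\mathrm{OPT}+e$. Moreover, $c(W)\ge B-e$.*
2. *If $(L',p',q',R)$ is another such bridge, and $p\in X$ and $p'\in Y$, then $(p,p',R)$ is a position with gap at most $2e$.*

**Proof:** For part 1, $Z$ is an eligible separator, so $c(W)\le B$. Since $W$ avoids $R$, Lemma 2 shows that $L\cup W$ is crucial. Both bounds follow from
$$\mathrm{OPT}\le c(L)+c(W)\le \mathrm{OPT}-B+e+c(W).$$

For part 2, let $W$ be any set that avoids $R$ and separates $p$ from $p'$ in $M$. Let $Z_1$ consist of those $z\in Z$ that can be reached from $p$ by a path whose other vertices lie in $X\setminus W$. Define $Z_2$ similarly from $p'$ and $Y$. Then $Z_1\cap Z_2\subseteq W$, so
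$$c(Z_1)+c(Z_2)\le B+c(W\cap Z).$$
Every path from $p$ to $q$ leaves $X$ through $Z$, so $(W\cap X)\cup Z_1$ separates $p$ from $q$. This set avoids $R$, so by part 1 it costs at least $B-e$. The same bound holds for $(W\cap Y)\cup Z_2$. Adding,
$$2B-2e\le c(W\cap X)+c(W\cap Y)+B+c(W\cap Z)\le c(W)+B.$$
Hence $c(W)\ge B-2e$. □

**Lemma 5** *Given $G,H,c,x,y$ and a position $(a,b,R)$, one can compute in polynomial time a list of $n^{O(1)}$ pairs of quadruples with the following property. Let $\theta>0$ be such that the gap is at most $16\theta$. Let $\tau$ be the largest price not exceeding $\theta$, or $0$ if there is none. Then some listed pair satisfies the hypotheses of Lemma 4(2) with $e=4\tau$.*

**Proof:** I describe a bounded number of choices, each among $n^{O(1)}$ alternatives that can be computed without knowing $Z$ or $\theta$. The list is obtained by trying all of them. Call $v\in A$ *cheap* if $v\in\{x,y\}$ or $c(v)\le\theta$.

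*Step 1: move to cheap endpoints.* Compute a maximum flow for $(a,b,R)$ in $M$. Its value is at least $B-16\theta$, and all its paths meet $Z$. Follow a path within $X$ from $a$ to $x$, stopping at the first cheap vertex $a_1$ (possibly $a$ itself). Define $b_1\in Y$ similarly.

Apply Lemma 3 to each of these two paths, and take the union of the resulting sets. This gives a safe $R_1\supseteq R$ containing paths of $M$ from $a$ to $a_1$ and from $b$ to $b_1$. Any set that avoids $R_1$ and separates $a_1$ from $b_1$ therefore separates $a$ from $b$. Thus
$$\kappa_M(a_1,b_1;R_1)\ge B-16\theta.\tag{2}$$

*Step 2: transfer the bound to the other theory.* Put $L_1=\{x,y,a_1,b_1\}$ and $M_1=M_H(L_1)$. I claim that
$$\kappa_{M_1}(a_1,b_1;R_1)\ge B-16\theta.\tag{3}$$
Otherwise some $W$ avoiding $R_1$, with $c(W)<B-16\theta$, separates $a_1$ from $b_1$ in $M_1$. By (2), it does not separate them in $M=M_G(L_1)$. By Lemma 2, $L_1\cup W$ is crucial. But it costs less than $\mathrm{OPT}+2\theta-16\theta$, which is impossible.

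*Step 3: find the bridges.* If the left side of (3) is infinite, put $R_2=R_1$. If it is finite, compute a maximum flow $\psi$ for $(a_1,b_1,R_1)$ in $M_1$. If some path of $\psi$ avoids $Z$, let $R_2$ be $R_1$ together with that path. In both cases, $(L_1,a_1,b_1,R_2)$ and $(L_1,b_1,a_1,R_2)$ are bridges with surcharge at most $2\tau$, as required.

In the remaining case every path of $\psi$ meets $Z$, so by (3) the flow $\psi$ satisfies condition 1 of Lemma 3. The path $P$ lies in $M_1$. Its cheap vertices begin with $x\in X$ and end with $y\notin X$, so there are two consecutive ones $p\in X$ and $q\notin X$. Every vertex between them either lies outside $A$, and hence in $R_1$, or has price greater than $\theta$. Lemma 3 therefore supplies a safe superset of $R_1$ that contains a path of $M_1$ from $p$ to $q$.

Reading $P$ backwards, do the same for a pair $p'\in Y$, $q'\notin Y$. Let $R_2$ be the union of the two safe sets. Then
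$$(L_1\cup\{p,q\},\,p,\,q,\,R_2)\qquad\text{and}\qquad(L_1\cup\{p',q'\},\,p',\,q',\,R_2)$$
are bridges with surcharge at most $4\tau$. □

**Theorem 2** *There is an algorithm that, given $G,H,c$ and $j\ge1$, runs in time $n^{O(j)}$ times a polynomial in the input length. It either reports correctly that no crucial set exists, or returns one of cost at most $(1+2^{-j})\mathrm{OPT}$. If $j>h$, the cost is $\mathrm{OPT}$.*

**Proof:** Try both orders of $G,H$ and every pair $x,y$. Start from the triple $(x,y,\{x,y\}\cup(V\setminus A))$ and perform $j$ rounds. In each round, apply the procedure of Lemma 5 to every current triple.

For each listed quadruple $(L,p,q,R)$, compute $W$ as in Lemma 4(1), and record $L\cup W$ if it passes the test of Lemma 2. Each listed pair supplies a triple $(p,p',R)$ for the next round. Discard any branch on which an operation is undefined. Return the cheapest recorded set, or report that none exists if nothing was recorded. The running time is as stated, and every recorded set is crucial.

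Suppose a crucial set exists, and follow the branch on which all choices are correct. The initial triple is a position with gap at most $B$, so Lemma 5 applies with $\theta_1=\mathrm{OPT}/16$. If it applies in round $i$ with $\theta_i$, let $\tau_i\le\theta_i$ be the corresponding value of $\tau$. By Lemma 4, that round records a set of cost at most $\mathrm{OPT}+4\tau_i$ and produces a position with gap at most $8\tau_i$. If $\tau_i=0$, the recorded set is optimal. Otherwise Lemma 5 applies in the next round with $\theta_{i+1}=\tau_i/2$.

Thus $\tau_{i+1}\le\tau_i/2$, and the error after $j$ rounds is at most $4\cdot2^{1-j}\,\mathrm{OPT}/16<2^{-j}\,\mathrm{OPT}$. The positive $\tau_i$ are prices in distinct brackets, so some $\tau_i$ with $i\le h+1$ is zero. □

Both lower bounds use the following description of crucial sets. Write $\partial C$ for the set of vertices outside $C$ that have a neighbor in $C$.

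**Lemma 6** *Suppose $y$ has no children in $G$, and $u\ne y$ is an ancestor of $y$ but not a parent. Let $H$ add the arrow $u\to y$, and let $K$ consist of $y$ and its parents in $G$. Call $C$ a **region** if it contains $u$, avoids $K$, and is connected in $M_G(\{y\})$. Take $\partial C$ in that graph.*

1. *If $C$ is a region and $a\in C$, then $G$ entails $a\perp y\mid\partial C$ and $H$ does not.*
2. *Every crucial set $U$ contains $\partial C$ for some region $C$. If $\mathrm{An}_G(\{y\})=V$, then $C$ can be chosen to meet $U$.*

**Proof:** All neighbors of $y$ lie in $K$, so $y\notin C\cup\partial C$. Hence $\partial C$ separates $a$ from $y$ in $M_G(\{y\})$. In $M_H(\{y\})$, a path runs within $C$ from $a$ to $u$ and then to $y$. This proves part 1.

For part 2, let the graphs differ on $a\perp b\mid S$, where $T=S\cup\{a,b\}\subseteq U$. Then $y\in T$, since otherwise the moral graphs coincide. The graph $M_H(T)$ results from $M_G(T)$ by joining $u$ to every member of the clique $K$. For this to change the verdict, $u$ must lie outside $S$, and its component in $M_G(T)-S$ must avoid $K$ and contain $a$ or $b$.

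Let $C$ be the component of $u$ in $M_G(\{y\})-S$. It lies within the former component, and equals it if $\mathrm{An}_G(\{y\})=V$. It is therefore a region with the required properties. □

**Theorem 3** *Deciding whether some crucial set costs less than a given number is NP-complete, even when $H$ adds one arrow to $G$. Under the Exponential Time Hypothesis, no algorithm decides these instances in time $f(h)\,\ell^{o(h)}$, where $\ell$ is the input length and $f$ is computable.*

**Proof:** A disputed statement is a certificate that can be checked by Theorem 1, so the problem is in NP. I reduce from deciding whether a graph $F$ on $N$ vertices has a clique of size $k$, where $2\le k\le N$. That problem is NP-complete, and under the hypothesis it has no $f(k)N^{o(k)}$ algorithm (Chen et al., 2006). The idea of making a spared path choose among parallel options comes from Duan and Xu (2014). Here the prices must also prevent the study from stopping at an earlier proxy.

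For $1\le i\le k$, let $V_i=\{i\}\times V(F)$ be a set of *options*. Call $(i,a)$ and $(i',b)$ *compatible* if $i\ne i'$ and $ab$ is an edge of $F$. Build an undirected graph $\Gamma$ from the options by adding:

- *junctions* $g_0,\dots,g_k$, with every option in $V_i$ adjacent to $g_{i-1}$ and $g_i$;
- a vertex $x$ adjacent to $g_k$;
- two private neighbors of each option, called its *tolls*;
- a *resource* adjacent to both members of each compatible pair, and enough private resources that every option has exactly $D=kN$.

A selection of one option from each $V_i$ is adjacent to $kD-r$ resources, where $r$ is the number of its compatible pairs.

In $G$, the vertices of $\Gamma$ have no parents. For each edge $e$ of $\Gamma$, add a variable $t_e$ whose parents are the ends of $e$. Add a variable $y$ whose parents are all the $t_e$, tolls, and resources. Let $H$ add $g_0\to y$. Lemma 6 applies with $u=g_0$, and $\mathrm{An}_G(\{y\})=V$. A region consists of junctions, options, and possibly $x$. Its boundary consists of its neighbors in $\Gamma$ and some of the $t_e$.

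Put $\Lambda=|E(\Gamma)|+3$ and $\pi_i=\Lambda(kD+1)(N+2)^{k-i}$ for $0\le i\le k$. Price $x$, $y$, and each $t_e$ at 1, so that together they cost less than $\Lambda$. Price resources at $\Lambda$, junctions at $\pi_0$, and the options in $V_i$ and their tolls at $\pi_i$. The instance has polynomial length, and $k\le h\le k+3$. By induction,
$$(N+1)(\pi_1+\dots+\pi_m)+\pi_m=\pi_0\qquad(0\le m\le k).\tag{4}$$
Take the budget
$$T=(N+1)\sum_{i=1}^k\pi_i+\Lambda\Bigl(kD-\tbinom k2+1\Bigr)=\pi_0-\Lambda\tbinom k2 .$$

Suppose $F$ has a $k$-clique. Let $C$ contain $x$, the junctions, and a pairwise compatible selection of options. At each level, $\partial C$ contains $N-1$ options and two tolls. It also contains $kD-\binom k2$ resources. So the crucial set $\{x,y\}\cup\partial C$ costs less than $T$.

Conversely, let $U$ be crucial with $c(U)<T$. By Lemma 6, $U$ contains $\partial C$ and some $a\in C$, for a region $C$. Since $U$ cannot afford a junction, every junction adjacent to $C$ lies in $C$. Let $m$ be greatest with $g_m\in C$. By connectedness, $C$ contains $g_0,\dots,g_m$ and an option from each of $V_1,\dots,V_m$. It contains no later option, and it contains $x$ only if $m=k$.

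For $i\le m$, every option in $V_i$ either lies in $\partial C$ or has both its tolls there, and the latter occurs at least once. Level $i$ thus contributes at least $(N+1)\pi_i$ to $c(\partial C)$. If $m<k$, then $c(a)\ge\pi_m$, and (4) gives $c(U)\ge\pi_0>T$. So $m=k$, and the budget leaves room for at most $kD-\binom k2$ resources. Any selection of one option per level from $C$ is therefore pairwise compatible, and $F$ has a $k$-clique. □

**Theorem 4** *For some $\varepsilon>0$, the following is NP-hard. Given $G,H_1,H_2$, where each $H_i$ adds one arrow to $G$, find a set that is crucial for all three pairs and whose size is at most $1+\varepsilon$ times the minimum.*

**Proof:** Minimum vertex cover in cubic graphs is NP-hard to approximate within some constant factor greater than 1 (Alimonti and Kann, 2000). Let $F$ be cubic, with $N$ vertices. Color it properly with four colors by the greedy method, and write each color as two bits. The ends of every edge differ in some bit.

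In $G$, represent each vertex of $F$ by $N^2$ parentless *copies*. For $i=1,2$, add:

- a parentless variable $u_i$;
- a variable $s_i$ whose parents are $u_i$ and all copies of vertices with $i$th bit 0;
- for each edge $e$ whose ends differ in the $i$th bit, a variable $t_{i,e}$ whose parents are all copies of those ends;
- a variable $y_i$ whose parents are $s_i$, the $t_{i,e}$, and all copies of vertices with $i$th bit 1.

At most $3N+6$ variables are not copies. Let $H_i$ add $u_i\to y_i$. Lemma 6 applies to each pair $G,H_i$.

Given a vertex cover $W$, let $U$ consist of the copies of its members and all variables that are not copies. Let $C_i$ contain $u_i$ and the copies of vertices outside $W$ with $i$th bit 0. This is a region, and $\partial C_i\subseteq U$ because $W$ is a cover. The statement $u_i\perp y_i\mid\partial C_i$ is entailed by $G$ but not by $H_i$. It is entailed by $H_{3-i}$, since it does not mention the childless variable $y_{3-i}$. So $U$ is crucial for all three pairs, and $|U|\le N^2|W|+3N+6$.

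Conversely, let $U$ be crucial for all three pairs, and let $W$ contain the vertices all of whose copies lie in $U$. Take an edge $ab$, and an $i$ such that, say, $a$ has $i$th bit 0 and $b$ has $i$th bit 1. Lemma 6 gives a region $C$ for $G,H_i$ with $\partial C\subseteq U$. If some copy of $a$ lies outside $U$, then, being adjacent to $u_i$ in the moral graph, it lies in $C$. Every copy of $b$ is adjacent to it and is a parent of $y_i$, and so lies in $\partial C$. Hence $W$ is a cover, of size at most $|U|/N^2$.

An approximation within $1+\varepsilon$ therefore yields a vertex cover within $(1+\varepsilon)\bigl(1+(3N+6)/N^2\bigr)$ of the minimum. For sufficiently small $\varepsilon$ and all large $N$, this is below the hardness threshold. □
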